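# Two-valued proportions in finite algebras with named elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antić has shown that his algebraic framework of analogical proportions yields two known models on the booleans, that of Miclet and Prade and that of Klein. They differ only in whether $a:b::b:a$ holds. On a set of $n\ge 2$ elements the two can be mixed pair by pair. This gives $2^{\binom n2}$ models in which every proportion has at most two distinct entries, and all of them satisfy Lepage's postulates and transitivity. We prove that, up to isomorphism, exactly two of them come from an algebra on that set in which every element is named, whatever operations are allowed. This follows from a theorem about all finite algebras with named elements: among the pairs $a\neq b$ with $a:b::b:a$, at most one contains an element that occurs in no proportion with three or more distinct entries, and negation is representable on that pair. In particular, no such algebra has Klein's componentwise model on three or more unit vectors as its proportion relation. Examples show that the classification fails if names are dropped or one auxiliary element is allowed.

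*Key words and phrases:* analogical proportions, Klein's model, finite algebras, polynomial functions.

## 1. Introduction

An analogical proportion $a:b::c:d$ asserts that $a$ relates to $b$ in the way $c$ relates to $d$. Most formal models fix this relation by a formula or by postulates. Antić [Ant22] instead derives it from the operations of an algebra. In [Ant24a] he computes it for several algebras on $\{0,1\}$ and recovers two established models. With both constants and no functions, the result is the model of Miclet and Prade [MP09]. With negation it is the model of Klein [Kle82], which additionally contains $0:1::1:0$ and $1:0::0:1$.

The **purpose of this paper** is to determine how far this agreement extends to larger finite domains. The **motivation** comes from attributes with more than two values. For these, the usual extension of Miclet's and Prade's model keeps the boolean patterns $a:a::b:b$ and $a:b::a:b$ [PR26, §2.2]. Klein's pattern $a:b::b:a$ can be added for the edges $\{a,b\}$ of any graph $G$. The resulting model $::_G$ satisfies Lepage's postulates [Lep03] and the transitivity laws established for the booleans in [Ant24a]. One might therefore expect each of these models to come from suitable operations. We show that almost none of them does when all elements have names.

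The **main technical part** consists of §§3–7. Call an element *two-valued* if every proportion in which it occurs has at most two distinct entries.

In Section 3, we show that a two-valued element severely restricts the polynomials of a finite algebra with named elements.

In Section 4, we extend Antić's link between Klein's model and negation. If $\mathfrak A$ is finite, all its elements are named, $a$ is two-valued and $b\ne a$, then
$$\mathfrak A\models a:b::b:a\quad\Leftrightarrow\quad\text{some unary polynomial has range }\{a,b\}\text{ and exchanges }a\text{ and }b.$$

In Section 5, we prove the main result: in a finite algebra with named elements, this happens for **at most one pair** $\{a,b\}$. Nothing is assumed about the number or arity of the operations.

In Section 6, we deduce that for a graph $G$ on a finite set $A$ with $|A|\ge2$,
$$::_G\text{ comes from an algebra on }A\text{ with all elements named}\quad\Leftrightarrow\quad G\text{ has at most one edge}.$$
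Among two-valued models of such algebras, the number two found in [Ant24a] therefore cannot be improved on any finite universe.

In Section 7, we show that hypotheses cannot simply be dropped. With one auxiliary element, every finite graph occurs. Without names, every finite forest on at least three vertices occurs once an isolated vertex is added.

Section 8 applies the results to boolean vectors and compares them with earlier work.

## 2. Preliminaries

An ***algebra*** $\mathfrak A$ consists of a universe $A$, here always with at least two elements, and any family of finitary operations. It is ***named*** if every element of $A$ is a constant. A ***polynomial*** of a named algebra is a function $A^k\to A$ induced by a term. The ***section*** of a polynomial $r$ at position $i$ through $\mathbf o\in A^k$ is the unary polynomial
$$x\mapsto r(o_1,\dots,o_{i-1},x,o_{i+1},\dots,o_k).$$
We write $fr$ for $f\circ r$, and apply unary maps to tuples entrywise.

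**Definition 2.1** ([Ant22, Ant24a]). A ***rule*** $s\to t$ is a pair of terms such that all variables of $t$ occur in $s$. It ***justifies*** the arrow $a\to b$ if $s(\mathbf o)=a$ and $t(\mathbf o)=b$ for some tuple $\mathbf o$, called a ***witness***. It is ***trivial*** if it justifies all arrows. Let ${\uparrow}(a\to b)$ be the set of rules justifying $a\to b$, and put
$${\uparrow}(a\to b:\!\cdot\;c\to d):={\uparrow}(a\to b)\cap{\uparrow}(c\to d).$$
The ***arrow proportion*** $a\to b:\!\cdot\;c\to d$ holds if

- (a) ${\uparrow}(a\to b)\cup{\uparrow}(c\to d)$ contains only trivial rules, or
- (b) ${\uparrow}(a\to b:\!\cdot\;c\to d)$ contains a non-trivial rule and is not properly contained in ${\uparrow}(a\to b:\!\cdot\;c\to d')$ for any $d'\in A$.

We write $\mathfrak A\models a:b::c:d$ if the following four arrow proportions hold:
$$a\to b:\!\cdot\;c\to d,\qquad b\to a:\!\cdot\;d\to c,\qquad c\to d:\!\cdot\;a\to b,\qquad d\to c:\!\cdot\;b\to a.$$

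Whenever we form a rule from polynomials, its left side will depend on every variable of its right side, so the condition on variables is met.

The next lemma collects the basic ways of proving and refuting proportions. Items (1) and (3) are forms of Antić's Uniqueness Lemma and Functional Proportion Theorem [Ant22].

**Lemma 2.2.**

1. *Suppose a rule justifies $a\to b$ and $c\to d$, but no arrow $c\to d'$ with $d'\neq d$. Then $a\to b:\!\cdot\;c\to d$ holds. Such a rule is called **characteristic**.*
2. *If ${\uparrow}(a\to b:\!\cdot\;c\to d)\subsetneq{\uparrow}(a\to b:\!\cdot\;c\to d')$, then $a\to b:\!\cdot\;c\to d$ fails.*
3. *Let $f,g$ be unary polynomials of a named algebra, with $f$ non-constant and $g$ injective on $f(A)$. Then $v:g(v)::w:g(w)$ for all $v,w\in f(A)$.*

*Proof.* In (1), the rule is non-trivial and lies in no competing set, so (b) holds. In (2), condition (b) fails, and a rule in the difference is a non-trivial justification of $a\to b$, so (a) fails too. In (3), the rule $f(x)\to g(f(x))$ and its converse are characteristic for the four arrow proportions. ∎

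**Definition 2.3.** A ***model*** on $A$ is a 4-ary relation satisfying
$$\begin{aligned}
&a:b::c:d\ \Leftrightarrow\ c:d::a:b&&\text{(symmetry)},\\
&a:b::c:d\ \Leftrightarrow\ b:a::d:c&&\text{(inner symmetry)},\\
&a:a::c:c&&\text{(inner reflexivity)},\\
&a:b::a:b&&\text{(reflexivity)},\\
&a:a::a:d\ \Leftrightarrow\ d=a&&\text{(determinism)}.
\end{aligned}$$
By [Ant22, Theorem 28], the proportion relation of every algebra is a model. We say that the algebra ***captures*** it.

A ***Klein pair*** of a model is a two-element set $\{a,b\}$ with $a:b::b:a$. An element is ***two-valued*** if every proportion having it as an entry has at most two distinct entries. A model is ***two-valued*** if all elements are.

For a simple graph $G$ on $A$, define $a:b::_Gc:d$ by
$$(a=b\text{ and }c=d)\quad\text{or}\quad(a=c\text{ and }b=d)\quad\text{or}\quad(a=d,\ b=c\text{ and }\{a,b\}\in G).$$
On $\{0,1\}$, the empty graph gives Miclet's and Prade's model and the single edge gives Klein's.

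**Fact 2.4.** *The two-valued models on $A$ are exactly the relations $::_G$. Each of them satisfies*
$$\begin{aligned}
&a:b::c:d\ \Leftrightarrow\ a:c::b:d&&\text{(central permutation)},\\
&a:a::c:d\ \Rightarrow\ c=d&&\text{(strong inner reflexivity)},\\
&a:b::a:d\ \Rightarrow\ b=d&&\text{(strong reflexivity)},\\
&a:b::c:d\text{ and }c:d::e:f\ \Rightarrow\ a:b::e:f&&\text{(transitivity)},\\
&a:b::c:d\text{ and }b:e::d:f\ \Rightarrow\ a:e::c:f&&\text{(inner transitivity)}.
\end{aligned}$$

*Proof.* Determinism and the two symmetries exclude quadruples with exactly three equal entries. The two reflexivity laws force $a:a::b:b$ and $a:b::a:b$. Only $a:b::b:a$ remains, and it can be chosen freely for each unordered pair.

The first three properties are read off the definition. As a relation between ordered pairs, $::_G$ is an equivalence whose classes are the diagonal, the sets $\{(a,b),(b,a)\}$ for edges of $G$, and singletons. This gives transitivity, and central permutation turns it into inner transitivity. ∎

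## 3. Retractions

*Throughout Sections 3–5, $\mathfrak A$ is a finite named algebra.*

We start from the observation that, by finiteness, any two values of a unary polynomial take part in a proportion with suitable preimages.

**Lemma 3.1** (Lifting Lemma). *Let $f$ be a unary polynomial with $f(a)=b\ne d=f(c)$. Then there are $a^*,c^*$ such that*
$$a^*:b::c^*:d\qquad\text{and}\qquad{\uparrow}(b\to a:\!\cdot\;d\to c)\subseteq{\uparrow}(b\to a^*:\!\cdot\;d\to c^*).$$
*Moreover, every unary polynomial $g$ with $g(a)=b$ and $g(c)=d$ satisfies $g(a^*)=b$ and $g(c^*)=d$.*

*Proof.* Among the finitely many sets ${\uparrow}(b\to a^*:\!\cdot\;d\to c^*)$ that contain ${\uparrow}(b\to a:\!\cdot\;d\to c)$, choose a maximal one. It contains $g(x)\to x$ for each $g$ as in the statement, which proves the last claim.

The rule $f(x)\to x$ is non-trivial, since it does not justify $b\to c$. Maximality therefore gives $b\to a^*:\!\cdot\;d\to c^*$ and $d\to c^*:\!\cdot\;b\to a^*$. The rule $x\to f(x)$ is characteristic for the other two arrow proportions. ∎

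A ***retraction*** is a unary polynomial that fixes each of its values. A ***negation*** on a two-element set $E$ is a unary polynomial with range $E$ that exchanges the elements of $E$.

**Lemma 3.2.** *A unary polynomial $f$ whose range contains a two-valued element $a$ is a retraction or a negation.*

*Proof.* Constants are retractions, so let $f$ be non-constant. For each value $d\ne a$ of $f$, Lemma 3.1 gives $y:a::z:d$ with $f(y)=a$ and $f(z)=d$. Since $a$ is two-valued, $\{y,z\}=\{a,d\}$. Thus $f$ permutes $\{a,d\}$ for every such $d$.

If $f(a)=a$, then $f$ fixes all its values. Otherwise every such $d$ equals $f(a)$, and $f$ is a negation. ∎

A ***negation pair*** is a two-element set that carries a negation and contains a two-valued element. For the rest of this section, let $E=\{0,1\}$ be a negation pair, labelled arbitrarily, and let $\nu$ be a negation on it. Any proportion with both $0$ and $1$ among its entries has all its entries in $E$.

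A ***test*** for $E$ is a retraction with range $E$. One test is
$$e:=\nu\nu,$$
and $\nu e=\nu$. The map $f\mapsto\nu f$ takes tests to negations on $E$ and back, and applying it twice returns $f$.

**Lemma 3.3.**

1. *Every unary polynomial is constant on $E$ or permutes $E$. If it exchanges $0$ and $1$, it is a negation on $E$.*
2. *A unary polynomial with values in $E$ is constant, a test, or a negation.*
3. *A $k$-ary polynomial with values in $E$ attains each of its values on $E^k$.*
4. *If a $k$-ary polynomial $r$ is non-constant on $E^k$, then $r(E^k)=E$. This is the case whenever $er$ is non-constant on $A^k$.*

*Proof.* (1) If $g(0)\neq g(1)$, then Lemma 2.2(3) with $f=e$ gives $0:g(0)::1:g(1)$. Hence $g(E)=E$. The second claim follows from Lemma 3.2, and so does (2).

(3) By (2), every section attains each of its values on $E$. So the entries of any tuple can be moved into $E$ one at a time without changing the value.

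(4) By (1), two tuples of $E^k$ that differ in one entry have either equal values or the values $0$ and $1$. A value outside $E$ would therefore spread over all of $E^k$. For the last claim, apply (3) to $er$. ∎

**Lemma 3.4.** *At least one of the following holds.*

- **(H)** *The only test for $E$ is $e$, and $er(\mathbf o)=er(e(\mathbf o))$ for all polynomials $r$ and tuples $\mathbf o$.*
- **(U)** *Every polynomial $r$ with $r(E^k)=E$ induces on $E^k$ a function of the form $x_i$ or $\neg x_i$.*

*Proof.* Suppose (U) fails. Then some polynomial induces on $E$ a boolean function that depends on at least two variables. Together with the constants and negation, this function generates exclusive or. If it is affine, it suffices to fix all but two of its essential variables and to negate if necessary. Otherwise we use Post's completeness criterion [Pos41], by which the constants, negation and any non-affine function generate all boolean functions.

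Let $m$ be a polynomial inducing exclusive or on $E$. If two polynomials $p,q$ with values in $E$ agree on $E^k$, then $m(p,q)$ has values in $E$ and is $0$ on $E^k$. By Lemma 3.3(3) it is $0$ everywhere, so $p=q$. Applying this to two tests, and to $er(\mathbf x)$ and $er(e(\mathbf x))$, gives (H). ∎

The next lemma lets us replace two witnesses of a rule in many variables by a substitution in one variable.

**Lemma 3.5** (Substitution Lemma). *For all $\mathbf o,\mathbf u\in A^k$ there is a tuple $\mathbf g=(g_1,\dots,g_k)$, where each $g_j$ is the identity, $\nu$, or the constant $u_j$, such that every $k$-ary polynomial $r$ with $er(\mathbf o)\ne er(\mathbf u)$ satisfies*
$$r(\mathbf g(0))=er(\mathbf o)\qquad\text{and}\qquad r(\mathbf g(1))=er(\mathbf u).$$

*Proof.* If some test separates $o_j$ from $u_j$, fix such a test $e_j$. Let $g_j$ be the identity or $\nu$, chosen so that
$$g_j(0)=e_j(o_j)\qquad\text{and}\qquad g_j(1)=e_j(u_j).$$
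Otherwise let $g_j$ be the constant $u_j$.

Let $r$ be given. At a position of the second kind, Lemma 3.3(2) shows that replacing $o_j$ by $u_j$ does not change $er(\mathbf o)$. We may therefore substitute these constants into $r$ and assume that all positions are of the first kind. Then $\mathbf g(0),\mathbf g(1)\in E^k$, and $r(E^k)=E$ by Lemma 3.3(4).

In case (H) we have $\mathbf g(0)=e(\mathbf o)$ and $\mathbf g(1)=e(\mathbf u)$, and the claim follows.

In case (U), one of $er$ and $\nu r$ induces a projection $x_i$ on $E^k$. Call it $r'$. In particular $r(\mathbf g(0))\neq r(\mathbf g(1))$, so the claim can only fail by the two values being exchanged. Suppose they are, and put $f:=\nu e_i$. Then
$$r'(\mathbf o)=g_i(1)=f(o_i)\qquad\text{and}\qquad r'(\mathbf u)=g_i(0)=f(u_i).$$
So the rule $r'(\mathbf x)\to x_i$ justifies $f(o_i)\to o_i$ and $f(u_i)\to u_i$.

By Lemma 3.1, this rule also justifies $f(v)\to v$ for some $v$ that occurs in a proportion with both $0$ and $1$. Hence $v\in E$ and $f(v)\ne v$. But when $x_i$ is fixed to $v$, the polynomial $r'$ is constantly $v$ on $E^{k-1}$, and so everywhere by Lemma 3.3(3). This is a contradiction. ∎

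## 4. Negation

On $\{0,1\}$ with both constants present, the examples of [Ant24a] yield Klein's model exactly when negation is representable. In this section we show that this criterion holds at every two-valued element of a finite named algebra.

**Theorem 4.1** (Negation Theorem). *Let $a$ be a two-valued element of a finite named algebra $\mathfrak A$, and let $b\neq a$. Then*
$$\mathfrak A\models a:b::b:a\quad\Leftrightarrow\quad\mathfrak A\text{ has a negation on }\{a,b\}.$$

The proof rests on the following lemma.

**Lemma 4.2.** *Let $a$ be two-valued. Let $r$ be a $k$-ary polynomial that attains $a$ and satisfies $a':=r(a,\dots,a)\ne a$. Then:*

1. *$E:=\{a,a'\}$ is a negation pair, and $r(E^k)=E$.*
2. *With $\nu$ and $e$ as in Section 3, every value $b\notin E$ of $r$ satisfies $e(b)=a'$.*

*Proof.* (1) Choose $\mathbf u$ with $r(\mathbf u)=a$ and as few entries different from $a$ as possible. If $u_i\ne a$, the section at position $i$ through $\mathbf u$ attains $a$, and by minimality does not fix $a$. By Lemma 3.2 it is a negation on some pair $\{a,c_i\}$, and we may replace $u_i$ by $c_i$. Doing this position by position, we may assume that every entry other than $a$ forms a negation pair with $a$.

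Let $c=u_i$ be any such entry. Change the entries other than $a$ to $a$ one at a time, starting with $u_i$. By minimality, the value of $r$ never returns to $a$. By Lemma 3.3(1), the first change produces the value $c$.

Suppose a later change, of an entry $c'$, moved the value away from $c$. Then the corresponding section would permute $\{a,c'\}$, so $c'=c$ and the new value would be $a$. This is impossible, and hence $c=r(a,\dots,a)=a'$. Thus $E$ is a negation pair and $\mathbf u\in E^k$. Lemma 3.3(4) gives $r(E^k)=E$.

(2) In case (U), $r$ induces some $\neg x_i$ on $E^k$, because $r(a,\dots,a)=a'$. By Lemma 3.3(3), $er$ is constantly $\nu(v)$ once $x_i$ is fixed to $v\in E$. By Lemma 3.3(1), every section of $r$ at position $i$ is then a negation on $E$. So $r$ has no values outside $E$.

In case (H), suppose that some $c=r(\mathbf o)$ satisfies $c\neq a$ and $e(c)=a$. Note that $c\notin E$. Among all such tuples, choose $\mathbf o$ with as few entries satisfying $e(o_i)=a'$ as possible. There is at least one such entry $o_i$, since otherwise $e(c)=er(a,\dots,a)=a'$.

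Let $p$ be the section at position $i$ through $\mathbf o$. Then $ep(a')=ep(o_i)=a$. Since $p$ attains $c\notin E$, it is not a negation on $E$, so $ep(a)=a$ by Lemma 3.3(1). By (H), $ep$ is constantly $a$.

The minimality of $\mathbf o$ now forces $p(z)=a$ whenever $e(z)=a$. In particular, $p(a)=a=p(c)$. But then $p$ is a retraction by Lemma 3.2, and so it fixes its value $c$. This is a contradiction. ∎

*Proof of Theorem 4.1.* If $\nu$ is a negation on $\{a,b\}$, then $x\to\nu(x)$ is characteristic for all the required arrow proportions.

Conversely, assume $a:b::b:a$, so that $b\to a:\!\cdot\;a\to b$ holds. The rule $x\to a$ justifies $b\to a$ and $a\to a$, but not $a\to b$. By Lemma 2.2(2), some rule must therefore justify $b\to a$ and $a\to b$ but not $a\to a$. Both sides of this rule attain $a$ and $b$, and one of them, say $r$, satisfies $a':=r(a,\dots,a)\neq a$. By Lemma 4.2, $E=\{a,a'\}$ is a negation pair. It remains to show that $b=a'$.

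Suppose not. Then $e(b)=a'$ by Lemma 4.2(2), and so $\nu(b)=a$. Let $s\to t$ be *any* rule justifying $a\to b$ and $b\to a$, with witnesses $\mathbf o$ and $\mathbf u$ respectively. Lemma 3.5 applies to both $s$ and $t$ and gives
$$s(\mathbf g(0))=e(a)=a\qquad\text{and}\qquad t(\mathbf g(0))=e(b)=a'.$$
So the rule justifies $a\to a'$. Moreover, $x\to\nu(x)$ justifies $b\to a$ and $a\to a'$, but not $a\to b$. Hence
$${\uparrow}(b\to a:\!\cdot\;a\to b)\subsetneq{\uparrow}(b\to a:\!\cdot\;a\to a'),$$
which contradicts Lemma 2.2(2). ∎

## 5. Two Negations

We now come to the main result. Two negation pairs will be shown to produce a proportion with at least three distinct entries, and no further operation can remove all such proportions.

**Theorem 5.1.** *In a finite named algebra, at most one Klein pair contains a two-valued element.*

*Proof.* By Theorem 4.1, it suffices to exclude two distinct negation pairs $E=\{0,1\}$ and $E'$. They may share an element. Let $\nu,e$ and $\nu',e'$ be the associated polynomials. By Lemma 3.3(1), every test for one pair is constant on the other.

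**Step 1.** *If $f$ is a test for $E$ and $f'$ is a test for $E'$, then $x\mapsto(f(x),f'(x))$ maps $A$ onto $E\times E'$.*

Let $q$ be the value of $f$ on $E'$, and let $q'$ be the value of $f'$ on $E$. Write $E=\{p,q\}$ and $E'=\{p',q'\}$. The pairs $(p,q')$, $(q,q')$ and $(q,p')$ are attained on $E\cup E'$. If $(p,p')$ is never attained, we have the following table:

| Rule | Arrows it justifies |
|---|---|
| $f(x)\to f'(x)$ | $p\to q',\quad q\to p',\quad q\to q'$ |
| $\nu f(x)\to\nu'f'(x)$ | $p\to q',\quad q\to p',\quad p\to p'$ |

The first rule is characteristic for $q\to p':\!\cdot\;p\to q'$, and its converse for $q'\to p:\!\cdot\;p'\to q$. The second is characteristic for $p\to q':\!\cdot\;q\to p'$, and its converse for $p'\to q:\!\cdot\;q'\to p$.

Hence $p:q'::q:p'$. This proportion involves all of $E\cup E'$, which is impossible since $E$ contains a two-valued element.

**Step 2.** *There are elements $w_{ij}$, for $i\in E$ and $j\in E'$, such that*

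- *(i) every test for $E$ sends $w_{ij}$ to $i$, and every test for $E'$ sends it to $j$;*
- *(ii) every unary polynomial that fixes $E\cup E'$ pointwise fixes $w_{ij}$.*

We first show that the tests for $E$ form a chain in the pointwise order. Otherwise there are tests $f,g$ and elements $y,z$ such that both $f$ and $\nu g$ send $y$ to $0$ and $z$ to $1$. Lemma 3.1 gives $y^*:0::z^*:1$ with $f(y^*)=\nu g(y^*)$. Then $y^*\in E$, but $f$ and $\nu g$ disagree everywhere on $E$.

So there are a least and a greatest test for $E$. An element sent to $0$ by the greatest test, or to $1$ by the least, has the same image under all tests. The same holds for $E'$. Step 1, applied to these extreme tests, yields four elements with property (i).

Now choose a unary polynomial $\pi$ that fixes $E\cup E'$ pointwise and has a range $V$ of least possible size. If $f$ is a test for either pair, so is $f\pi$. The images of our four elements under $\pi$ therefore still have property (i). Call them $w_{ij}$.

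Let $q$ be a unary polynomial fixing $E\cup E'$ pointwise. Then so does $q\pi$, and hence $q$ is injective on $V$. Let $a\in E$ be two-valued and let $v\in V\setminus\{a\}$. By Lemma 2.2(3), we have $a:a::v:q(v)$. Since $q(v)\ne q(a)=a$, it follows that $q(v)=v$. This proves (ii).

By (i) and Lemma 3.3(2), every polynomial $r$ satisfies
$$er(\dots,w_{ij},\dots)=er(\dots,i,\dots),\qquad e'r(\dots,w_{ij},\dots)=e'r(\dots,j,\dots).\tag{5.1}$$

**Step 3.** *If a polynomial $r$ maps $E^k$ onto $E$ and $(E')^k$ onto $E'$, then $r(v,\dots,v)=v$ for all $v\in E\cup E'$.*

Suppose the section of $r$ at position $l$ through some $\mathbf c\in E^k$ exchanges $0$ and $1$. Take any $\mathbf d\in(E')^k$ and put
$$\mathbf w:=(w_{c_1d_1},\dots,w_{c_kd_k}).$$
By (5.1) and Lemma 3.3(1), the section at position $l$ through $\mathbf w$ is a negation on $E$. Thus $r(\mathbf w)\in E$. By (5.1) again, $r(\mathbf d)=e'r(\mathbf w)$, which is the constant value of $e'$ on $E$. Since $\mathbf d$ was arbitrary, $r$ is constant on $(E')^k$, a contradiction.

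So $r$ induces a non-constant monotone boolean function on $E$, and such a function maps $(v,\dots,v)$ to $v$. The argument for $E'$ is the same.

**Step 4.** Let $j^*$ be the element of $E'$ that is not the value of $e'$ on $E$, and put $w_i:=w_{ij^*}$.

*Suppose a rule $s\to t$ justifies $1\to y$ and $0\to z$, where $e(y)=0$, $e(z)=1$, and $j^*\in\{e'(y),e'(z)\}$. Then it justifies $1\to w_0$ and $0\to w_1$.*

Exchanging the labels $0$ and $1$ if necessary, assume $e'(z)=j^*$. Let $\mathbf o$ and $\mathbf u$ be witnesses of $1\to y$ and $0\to z$, and take $\mathbf g$ from Lemma 3.5. Put
$$p(x):=s(\mathbf g(x))\qquad\text{and}\qquad q(x):=t(\mathbf g(x)).$$
Then $q$ fixes $0$ and $1$. The polynomial $p$ exchanges them and is thus a negation on $E$, so $p(w_0)=1$ and $p(w_1)=0$ by (i). It suffices to prove that $q$ fixes $E'$ pointwise. For then $q(w_i)=w_i$ by (ii), and $\mathbf g(w_0)$ and $\mathbf g(w_1)$ are the required witnesses.

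Let $t_1$ arise from $t$ by substituting the constant components of $\mathbf g$. These constants are the corresponding entries of $\mathbf u$, so $t_1$ attains $z$. It also attains $0$ and $1$. Hence $et_1$ and $e't_1$ are both non-constant, and by Lemma 3.3(4), Step 3 applies to $t_1$.

Let $h(x_1,x_2)$ arise from $t_1$ by writing $x_1$ where $\mathbf g$ has the identity and $x_2$ where it has $\nu$. Then
$$q(x)=h(x,\nu(x)),\qquad h(E'\times E')\subseteq E',\qquad h(v,v)=v\quad(v\in E\cup E').$$
Since $h(0,1)=0$ and $h(1,0)=1$, the polynomial $h$ is the first projection on $E^2$. Lemma 3.3(3) and (5.1) now give
$$eh(w_{ij},v)=eh(i,v)=i\qquad\text{for all }i\in E,\ j\in E',\ v\in A.\tag{5.2}$$

Let $j\in E'$, and let $i\in E$ differ from the value of $e$ on $E'$. By (5.2), the unary polynomial $h(w_{ij},\cdot)$ has no values in $E'$. It is therefore constant on $E'$, by Lemma 3.3(1). By (5.1), $e'h(j,\cdot)$ is constant on $E'$ as well, with value $e'h(j,j)=j$. By Lemma 3.3(3), it is constant on all of $A$.

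Thus $e'q(j)=j$ for both $j\in E'$. By Lemma 3.3(1), $q$ fixes $E'$ pointwise.

**Step 5.** *We have $w_0:1::w_1:0$.*

The rule $x\to\nu(x)$ is characteristic for $w_0\to1:\!\cdot\;w_1\to0$ and for $w_1\to0:\!\cdot\;w_0\to1$.

The set $J:={\uparrow}(1\to w_0:\!\cdot\;0\to w_1)$ contains the non-trivial rule $\nu(x)\to x$. If $J\subseteq{\uparrow}(1\to w_0:\!\cdot\;0\to z)$, then $\nu(z)=0$, that is, $e(z)=1$. Step 4 with $y=w_0$ then gives the reverse inclusion. So $1\to w_0:\!\cdot\;0\to w_1$ holds. In the same way, Step 4 with $z=w_1$ gives $0\to w_1:\!\cdot\;1\to w_0$.

Finally, $w_0\notin E$ because $e'(w_0)=j^*$. The proportion of Step 5 thus has the three distinct entries $0$, $1$ and $w_0$, although $E$ contains a two-valued element. This contradiction proves the theorem. ∎

## 6. Two-Valued Models

We can now list the two-valued models captured by finite named algebras. As on the booleans, the constants and a single unary operation suffice to obtain all of them.

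**Theorem 6.1.** *Let $G$ be a graph on a finite set $A$ with $n\geq2$ elements. Some named algebra on $A$ captures $::_G$ if and only if $G$ has at most one edge. Thus named algebras capture exactly $1+\binom n2$ of the $2^{\binom n2}$ two-valued models on $A$, and exactly two up to isomorphism.*

*Proof.* Necessity is Theorem 5.1. For sufficiency, give $A$ all constants. If $G$ has an edge $E=\{0,1\}$, add the operation
$$\nu(x):=\begin{cases}1&\text{if }x=0,\\0&\text{otherwise.}\end{cases}$$
Every rule then has at most one variable. The non-constant unary polynomials are the identity and, if $\nu$ is present, $\nu$ and $e=\nu\nu$. All proportions of $::_G$ hold, by the two reflexivity laws and the rule $x\to\nu(x)$.

Conversely, assume $a:b::c:d$. If $a=c$ and $b\ne d$, the variable-free rule $a\to b$ shows that
$${\uparrow}(a\to b:\!\cdot\;a\to d)\subsetneq{\uparrow}(a\to b:\!\cdot\;a\to b),$$
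contrary to Lemma 2.2(2). With inner symmetry, we get $a=c\Leftrightarrow b=d$.

So let $a\ne c$ and $b\ne d$. The rule $a\to b$ is non-trivial, so (a) in Definition 2.1 fails, and $a\to b$ and $c\to d$ have a common justification. Both its sides are non-constant. There are three cases.

- If both sides are the identity, then $a=b$ and $c=d$. This is the only case when $G$ is empty.
- If neither side is the identity, then $\{a,c\}=\{b,d\}=E$, and so $a:b::_Gc:d$.
- If exactly one side is the identity, then by the two symmetries we may assume that $a=0$, $b=g(0)$ and $d=g(c)$ for some $g\in\{e,\nu\}$. If $c=1$, then again $\{a,c\}=\{b,d\}=E$. Suppose $c\notin E$. Every common justification of $b\to0$ and $d\to c$ induces the pair of functions $g(x)\to x$, and so justifies $d\to1$. The rule $g(x)\to e(x)$ justifies $b\to0$ and $d\to1$, but not $d\to c$. By Lemma 2.2(2), $b\to a:\!\cdot\;d\to c$ fails, a contradiction. ∎

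## 7. Auxiliary Elements and Constants

This section shows that the hypotheses of two-valuedness and of names are both needed.

**Example 7.1.** Consider the named algebra on $\{a,b,c\}$ with unary operations
$$f(a)=f(b)=a,\quad f(c)=b,\qquad\qquad g(a)=g(b)=b,\quad g(c)=a.$$
The rule $f(x)\to g(x)$ justifies exactly $a\to b$ and $b\to a$, so $a:b::b:a$ holds. Yet every unary polynomial other than the identity is constant on $\{a,b\}$. Theorem 4.1 therefore fails for elements that are not two-valued.

The obstruction in Theorem 6.1 disappears as soon as proportions involving one extra element are ignored.

**Theorem 7.2.** *For every graph $G$ on a non-empty finite set $B$, there is a named algebra on $B\cup\{\bot\}$ whose proportion relation, restricted to $B$, is $::_G$.*

*Proof.* For each edge $E$, let the operation $\nu_E$ exchange the elements of $E$ and send everything else to $\bot$. The rule $x\to\nu_E(x)$ makes $E$ a Klein pair.

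Conversely, let $a:b::c:d$ have all its entries in $B$. As in the proof of Theorem 6.1, we may assume $a\ne c$ and $b\ne d$, and there is a common justification of $a\to b$ and $c\to d$. A unary polynomial with two values in $B$ is the identity or a positive power of a single $\nu_E$.

If both sides of the justification are the identity, then $a=b$ and $c=d$. Otherwise the two witnesses form an edge $E$, and both sides permute $E$. Hence $\{a,c\}=\{b,d\}=E$. ∎

Antić observed that on the bare set $\{0,1\}$, Klein's proportion holds although negation is absent. Without constants, this can happen along a whole forest.

**Theorem 7.3.** *Let $F$ be a forest on a finite set $B$ with $|B|\ge3$, and let $G$ be $F$ with an additional isolated vertex $\bot$. Then an algebra on $B\cup\{\bot\}$ without constants captures $::_G$.*

*Proof.* Extend $F$ to a tree $T$ on $B$. Let $\mathcal D$ consist of the empty set, the sets $\{(a,b),(b,a)\}$ for the edges of $F$, and the singletons $\{(a,b)\}$ and $\{(b,a)\}$ for the other edges of $T$. For each $D\in\mathcal D$, take the operation
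$$f_D(x,y):=\begin{cases}x&\text{if }x=y\text{ or }(x,y)\in D,\\\bot&\text{otherwise.}\end{cases}$$

These operations are idempotent, so every rule justifies every loop $c\to c$. By Lemma 2.2(2) with $d'=c$, the arrow proportion $a\to b:\!\cdot\;c\to d$ requires ${\uparrow}(a\to b)\subseteq{\uparrow}(c\to d)$. By Definition 2.1, it holds when these two sets are equal. Consequently,
$$a:b::c:d\quad\Leftrightarrow\quad{\uparrow}(a\to b)={\uparrow}(c\to d)\ \text{ and }\ {\uparrow}(b\to a)={\uparrow}(d\to c).$$
It remains to compare these sets.

- *Loops.* The rule $x\to x$ separates loops from all other arrows.

- *Arrows involving $\bot$.* Apart from loops, the rule $f_\emptyset(x,y)\to y$ justifies exactly the arrows $\bot\to b$ with $b\in B$. The rule $f_\emptyset(x,y)\to f_D(x,y)$ justifies such an arrow exactly when $b$ is a first coordinate of a pair in $D$. For distinct $b,d\in B$, some edge of $T$ contains exactly one of them, so a suitable $D$ separates $\bot\to b$ from $\bot\to d$. Inner symmetry handles the arrows $b\to\bot$.

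- *Arrows within $B$.* Let $a\neq b$, let $a=v_0,\dots,v_m=b$ be the path in $T$, and let $D_l\in\mathcal D$ contain $(v_{l-1},v_l)$. For $c\in B$, the rule
$$f_{D_1}(x_0,f_{D_2}(x_1,\dots f_{D_m}(x_{m-1},x_m)\dots))\to x_m$$
justifies $c\to d$ exactly when $d$ can be reached from $c$ in $m$ steps, of which the $l$-th is stationary or lies in $D_l$. If ${\uparrow}(a\to b)={\uparrow}(c\to d)$, the paths from $a$ to $b$ and from $c$ to $d$ therefore have the same edges, so $\{c,d\}=\{a,b\}$. If $(c,d)=(b,a)$, no step can be stationary, and the first must leave $b$ along $\{v_0,v_1\}$. This forces $m=1$ and $\{a,b\}\in F$.

- *Edges of $F$.* Let $\{a,b\}\in F$. Deleting this edge splits $T$ in two. Let $h$ send the part containing $a$ to $b$, and the other part to $a$. Then $h$ maps each pair in any $D\in\mathcal D$ to a pair in $D$ or to a diagonal pair. If a term $t$ has a value in $B$ at $\mathbf o$, then so do all its subterms, and induction gives $t(h(\mathbf o))=h(t(\mathbf o))$. Hence ${\uparrow}(a\to b)={\uparrow}(b\to a)$. ∎

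## 8. Comparison

Both classical models are applied to boolean vectors, or equivalently to finite sets, componentwise. Klein's model then reads $a+b+c+d=0$ modulo $2$, and Miclet's and Prade's reads $a-b=c-d$ over the integers. Antić [Ant24a] proposes set proportions as the next application of his results. The following corollary limits what can be obtained there.

**Corollary 8.1.** *Let $S\subseteq\{0,1\}^m$ have at least three members, one of which is not the sum modulo $2$ of three other distinct members. Then no named algebra on $S$ captures Klein's componentwise model.*

*Proof.* If $a+b+c+d=0$ and two entries are equal, then so are the other two. The given member is therefore two-valued. It forms a Klein pair with every other member, which contradicts Theorem 5.1. ∎

The corollary applies to the set of $n\ge3$ unit vectors, the standard encoding of an attribute with $n$ values. On this set, Miclet's and Prade's model is $::_G$ for the empty graph, and the constants alone capture it. Klein's model is $::_G$ for the complete graph. It has all the properties in Fact 2.4 as well as commutativity $a:b::b:a$, and yet no named algebra on the set captures it. The two models stand on an equal footing on $\{0,1\}$, but they separate as soon as there are three values.

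Our results on finite graphs are summarized below.

| Algebras allowed | Graphs $G$ for which $::_G$ is obtained | Proof |
|---|---|---|
| Named, same universe | Exactly those with at most one edge | Thm. 6.1 |
| Named, one auxiliary element | All | Thm. 7.2 |
| No constants, same universe | At least all forests on four or more vertices with an isolated vertex | Thm. 7.3 |

The closest earlier work is [Ant24a]. Its results for the two-element algebras containing both constants are the case $|A|=2$ of Theorem 4.1, where every element is two-valued. Other work in the framework computes the proportions of particular algebras, refutes individual laws by examples, and studies homomorphisms and algorithms [Ant22, Ant23, Ant24b]. Theorem 5.1 is of a different kind, since it excludes a model for every choice of operations on a finite named universe. We know of no earlier result that does so.

Prade and Richard [PR17] study the models of the postulates on $\{0,1\}$, and Couceiro and Lehtonen [CL24] study the classifiers compatible with given models. Neither paper determines which models on larger sets arise from algebras.

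The idea of examining a finite algebra through retractions of small range, and through the operations induced on those ranges, comes from tame congruence theory [HM88]. We use none of its theorems.

## 9. Future Work

Corollary 8.1 does not classify the sets of vectors on which Klein's model is captured. On an affine subspace with at least two points, it is captured by the translations and the constants. We conjecture that named algebras capture it on no other set. Our proof needs a two-valued element and does not settle this.

Theorem 7.3 gives only a sufficient condition for algebras without names. We do not know whether such an algebra can capture $::_G$ for a finite complete graph on three or more vertices. It would also be useful to know on which sets of boolean vectors Miclet's and Prade's model is captured.

## 10. Conclusion

We asked how far the agreement between Antić's framework and the two classical boolean models extends. In a finite algebra with named elements, Klein's proportion at a two-valued element always comes from a negation, and there is room for only one such pair. Up to isomorphism, named algebras on any finite universe with at least two elements therefore capture exactly two two-valued models, as they do on the booleans.
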